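# Low-Rank Sensitivities: Approximating a Tree Network with an Error Independent of Its Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the errors made by lowering ranks in a tree-shaped belief network need not accumulate, even when dependencies do not decay with distance. Suppose that every conditional probability matrix is, column by column, within $\ell_1$ distance $\delta$ of a rank-$r$ matrix with unit column sums. We replace the matrices by matrices of rank at most $2r$ so that the joint distribution of any $N$ nodes changes by $O(Nr^{13/2}\delta)$, provided this quantity is small. The bound depends neither on the size of the tree nor on the numbers of states. Rank $r$ suffices if $r^{13/2}$ is replaced by $r^{O(r)}$. The new matrices may have small negative entries. If each given approximation factors stochastically through $r$ states, we also construct an ordinary, nonnegative network with at most $r^r$ hidden states per edge and error $O(Nr^2\delta^{1/4})$. Examples show that the factor $N\delta$ is necessary, and that no rule which looks at one matrix at a time has such a guarantee.

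## 1 INTRODUCTION

Exact inference in a belief network usually begins by grouping variables into compound nodes that form a tree. The matrices on the edges of this tree can be very large. Kozlov and Singh [1995] observed that the cost of passing a message along an edge is governed by the rank of its *sensitivity*, the linear map from a change in one distribution to the resulting change in the next. They also stated that inference time can be independent of the size of a binary tree whose sensitivities are bounded away from one and whose priors are bounded away from zero.

Their paper ends with a proposal: discard the unimportant part of every sensitivity, and obtain a network $\mathbf{BN}(r)$ of small rank that answers queries almost correctly. The difficulty is that an error $\delta$ on each edge can grow to $n\delta$ along a path of $n$ edges. The usual bound is then useless in a large network, even for a query about two nodes. We ask whether a good $\mathbf{BN}(r)$ exists regardless of size.

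Earlier analyses obtain size-independent errors from *contraction*. If the network forgets its past at a fixed rate, it also forgets old errors [Boyen and Koller, 1998; Ihler et al., 2005; Mitrophanov, 2005]. These bounds deteriorate as the rate approaches zero, so they do not cover persistent hidden causes or nearly deterministic dependencies. Aggregation results for slowly mixing chains [Simon and Ando, 1961; Sarich et al., 2010] concern powers of a single operator. Standard truncation bounds for tree tensor networks and tree automata grow with the tree [Grasedyck, 2010; Rabusseau et al., 2016; Barthel, 2025].

Two lines of work are closer to ours. Hankel-norm approximation of time-varying linear systems has an error independent of length [Dewilde and van der Veen, 1993], but it relies on Euclidean norms. Passing from those norms to total variation introduces factors that depend on the state spaces. Accuracy on small sets of nodes was studied as a learning criterion by Bresler and Karzand [2020]. For that criterion, Boix-Adserà et al. [2021] prevent accumulation along paths in binary trees without external fields. We know of no earlier total variation bound for general low-rank trees that is free of the size, the numbers of states, and the mixing rate.

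Section 2 fixes notation. In Section 3 we prove that nonexpanding linear maps, each sufficiently close to rank $r$ in any norm, can be replaced by low-rank maps so that *all* products along paths stay accurate. Section 4 derives the two approximating networks described in the abstract. Section 5 gives the two lower bounds. Throughout, approximations of the individual edges are assumed to be given.

## 2 NOTATIONS

A *tree network* is a rooted tree with a finite-valued, possibly compound, variable $X_v$ at each node. The prior distribution of $X_v$ is a column $\pi_v$. The matrix $T_v$ has one column for each state of the parent of $v$, containing the conditional distribution of $X_v$. For an ancestor $u$ of $v$, the product of the matrices along the path is $T_{vu}=p(X_v|X_u)$. We take $T_{uu}$ to be the identity.

Outside Section 3, $\|\cdot\|$ is the $\ell_1$ norm of a vector or a joint distribution. For a conditional probability matrix, or a difference of such matrices, it is the induced norm: the largest $\ell_1$ norm of a column.

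A matrix is *normalized* if its columns sum to one, and *stochastic* if it is also nonnegative. The sensitivity of a normalized matrix is its restriction to vectors with sum zero. Its rank is one less than that of the matrix. A matrix *factors through $r$ states* if it is a product of two stochastic matrices with inner dimension $r$.

Replacing each $T_v$ by a normalized matrix $\hat T_v$ gives a *signed network*. Its joint distribution $q$ is defined by the usual product.

Given $N$ nodes, add their lowest common ancestors to obtain a set $J$ of at most $2N-1$ nodes. Link each node of $J$, except the top one, to its nearest proper ancestor in $J$. Summing out the other nodes gives

$$
q(X_J)=q(X_{\rm top})\prod_{\text{links }(u,v)}\hat T_{vu}(X_v|X_u). \tag{1}
$$

There are at most $2N-2$ links.

Bounds on such marginals control inference. Suppose $p$ and $q$ differ by at most $\epsilon$ on the query and instantiated nodes together. To answer a query from $q$, set negative values to zero and normalize, answering arbitrarily if nothing remains. For nonnegative vectors $a$ and $b\ne0$ we have $\big\|a-\|a\|b/\|b\|\big\|\le2\|a-b\|$. The posterior therefore has error at most $2\epsilon$ on average over evidence drawn from $p$, and at most $2\epsilon/p(e)$ for particular evidence $e$.

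## 3 TRUNCATION OF SENSITIVITIES

In this section the spaces are arbitrary finite-dimensional real normed spaces. We use two classical facts about an $m$-dimensional subspace. It has a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt m\,\|x\|$ [John, 1948]. It is also the range of a projection of norm at most $\sqrt m$ [Kadets and Snobar, 1971].

### 3.1 FLAGS AND THEIR POTENTIAL

Fix integers $r\ge1$ and $k\ge0$. The target rank is $R=r+k$. Put

$$
\theta=\frac1{10R},\qquad
\lambda=\frac1{\sqrt R}\left(\frac\theta R\right)^{R/(k+1)},
$$

$$
K=\frac{40R^2}{\lambda}=40R^{5/2}(10R^2)^{R/(k+1)}. \tag{2}
$$

We assume $K\delta\le2/5$ and set $\epsilon=10R\delta/\lambda=K\delta/(4R)$. Then $\epsilon\le\theta$ and $\delta\le\lambda/2\le1/2$.

A *flag* in a space $E$ is a sequence of subspaces

$$
V^0\subseteq V^1\subseteq\dots\subseteq V^R,\qquad \dim V^j=\min(j,\dim E).
$$

A nested sequence with $\dim V^j\le j$ can be enlarged, term by term, to a flag: choose a basis adapted to the sequence and extend it. The *potential* of a vector is

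$$
\Phi(x)=\sum_{j=0}^{R-1}\operatorname{dist}(x,V^j)\le R\|x\|.
$$

Let $T:E\to E'$ be linear. For $j<\dim V^R$, its *gain* at position $j$ is

$$
g_j=\frac{\operatorname{dist}(Tu,TV^j)}{\operatorname{dist}(u,V^j)},\qquad u\in V^{j+1}\setminus V^j.
$$

The gain does not depend on the choice of $u$.

We carry a flag down the tree, as in the QR method for Lyapunov exponents [Benettin et al., 1980]. On each edge we make no error on the part of the flag that precedes the first small gain. We then remove the direction with that gain and move the later directions forward. This lowers the potential of each transmitted vector by enough to pay for the error made on it.

### 3.2 PROPERTIES OF A SINGLE EDGE

In both lemmas we are given a flag in $E$ and maps $T,L:E\to E'$ with

$$
\|T\|\le1,\qquad \operatorname{rank}L\le r,\qquad \|T-L\|\le\delta.
$$

Let $m$ be the first position with $g_m\le\theta$. If there is none, let $m=\dim V^R$. Write $W=V^m$.

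**Lemma 1** *There is a map $\hat T$ of rank at most $R$ such that*

$$
\|(T-\hat T)x\|\le\epsilon\operatorname{dist}(x,W)\qquad\text{for all }x\in E. \tag{3}
$$

*The range of $T-\hat T$ is contained in the range of $T-L$.*

**Proof:** We first find a subspace $W_1\subseteq W$ of codimension at most $k$ on which $\|Tx\|\ge\lambda\|x\|$. If $m\le k$, take $W_1=0$.

Otherwise, note that $T$ is injective on $W$, since its first $m$ gains are positive. Give $W$ and $TW$ John's Euclidean norms. In these norms the singular values $\sigma_1\ge\dots\ge\sigma_m$ of $T|_W$ are at most $\sqrt m$, and the gains are at least $\theta/\sqrt m$. By Gram–Schmidt orthogonalization, the product of the Euclidean gains equals the product of the singular values. Hence

$$
\sigma_{m-k}^{\,k+1}\ge\sigma_{m-k}\cdots\sigma_m\ge(\theta/m)^m\ge(\theta/R)^R.
$$

Let $W_1$ be spanned by the first $m-k$ right singular vectors. Returning to the original norms loses a factor of at most $\sqrt R$, which gives the bound $\lambda$.

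Next we make $L$ exact on $W_1$ without raising its rank. On $W_1$ we have $\|Lx\|\ge\lambda\|x\|/2$. Let $P_1$ project $E'$ onto $LW_1$, with norm at most $\sqrt R$, and put

$$
L_1=\Big(I+(T-L)(L|_{W_1})^{-1}P_1\Big)L.
$$

This map has rank at most $r$ and agrees with $T$ on $W_1$. Since $\|L\|\le2$,

$$
\|T-L_1\|\le\delta+4\sqrt R\,\delta/\lambda\le5\sqrt R\,\delta/\lambda.
$$

Finally, let $P$ project $E$ onto $W$, with norm at most $\sqrt R$, and put

$$
\hat T=L_1+(T-L_1)P.
$$

The second term has rank at most $k$, because $T-L_1$ vanishes on $W_1$. We have $T-\hat T=(T-L_1)(I-P)$ and $\|(I-P)x\|\le2\sqrt R\operatorname{dist}(x,W)$. This proves (3). The statement about ranges follows from the formulas for $L_1$ and $T-\hat T$. □

**Lemma 2** *There is a flag $V'$ in $E'$ such that $V'^R$ contains the range of $\hat T$, and $V'^j\supseteq TV^j$ for $j\le m$. Its potential satisfies*

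$$
\Phi'(\hat Tx)\le\Phi(x)-\tfrac12\operatorname{dist}(x,W)\qquad\text{for all }x\in V^R. \tag{4}
$$

**Proof:** It is enough to construct nested subspaces with $\dim V'^j\le j$, since enlarging them can only lower the potential.

Suppose first that $W=V^R$, and take $V'^j=TV^j$. Either $W=E$ or $\dim TW=R$. In both cases $TW$ is the entire range of $\hat T$. Inequality (4) follows from $\|T\|\le1$.

Now suppose $W\ne V^R$. Choose $u\in V^{m+1}$ with $\operatorname{dist}(u,W)=1$. By the Hahn–Banach theorem there is a functional $\ell$ of norm one that vanishes on $W$ and has $\ell(u)=1$. Define

$$
V'^j=
\begin{cases}
TV^j,&j<m,\\
\hat T(V^{j+1}\cap\ker\ell),&m\le j<R,\\
\hat TE,&j=R.
\end{cases}
$$

Since $V^{m+1}\cap\ker\ell=W$, we have $V'^m=TW$. The subspaces are nested and satisfy the dimension bounds.

Fix $x\in V^R$ and write $d_j=\operatorname{dist}(x,V^j)$. These numbers are nonincreasing, and $d_R=0$. For $j<m$, inequality (3) gives

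$$
\operatorname{dist}(\hat Tx,V'^j)\le d_j+\epsilon d_m. \tag{5}
$$

For $m\le j<R$, choose $y\in V^{j+1}$ with $\|x-y\|=d_{j+1}$. Then $|\ell(y)|\le|\ell(x)|+d_{j+1}\le2d_m$. Write

$$
\hat Tx=\hat T(x-y)+\hat T\big(y-\ell(y)u\big)+\ell(y)\hat Tu.
$$

The first term has norm at most $(1+\epsilon)d_{j+1}$. The second lies in $V'^j$. For the third, $g_m\le\theta$ and (3) give $\operatorname{dist}(\hat Tu,TW)\le\theta+\epsilon$. Consequently,

$$
\operatorname{dist}(\hat Tx,V'^j)\le d_{j+1}+(2\theta+3\epsilon)d_m. \tag{6}
$$

Add (5) and (6) over $j$. The leading terms comprise all of $d_0,\dots,d_R$ except $d_m$, so

$$
\Phi'(\hat Tx)\le\Phi(x)-d_m+R(2\theta+3\epsilon)d_m\le\Phi(x)-\tfrac12d_m. \qquad\square
$$

### 3.3 PRODUCTS ALONG PATHS

**Theorem 1** *Let each node of a rooted tree carry a finite-dimensional real normed space, and each edge a linear map $T_v$, from parent to child, of norm at most one. Suppose every $T_v$ is within $\delta$ in operator norm of a map of rank at most $r$. Let $k\ge0$, define $K$ by (2), and assume $K\delta\le2/5$. Then there are maps $\hat T_v$ of rank at most $r+k$ such that*

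$$
\|\hat T_{vu}-T_{vu}\|\le K\delta
$$

*for every node $v$ and every ancestor $u$. Each $\hat T_v$ depends only on the path from the root to $v$.*

**Proof:** Start with any flag at the root. On each edge apply Lemmas 1 and 2 to the flag of the parent. This produces the new map and the flag of the child.

Number the edges of a downward path $1,\dots,n$, and let $W_t$ be the subspace used on edge $t$. Take $\|x_0\|\le1$ and put $x_t=\hat T_tx_{t-1}$. Then

$$
T_n\cdots T_1x_0-x_n=\sum_{t=1}^nT_n\cdots T_{t+1}(T_t-\hat T_t)x_{t-1}.
$$

By (3), this has norm at most $\epsilon\sum_t\operatorname{dist}(x_{t-1},W_t)$. The first distance is at most one. Each of $x_1,x_2,\dots$ lies in the last subspace of its flag, so (4) applies and telescopes:

$$
\sum_{t=2}^n\operatorname{dist}(x_{t-1},W_t)\le2\Phi(x_1)\le2R(1+\epsilon).
$$

The total error is at most $4R\epsilon=K\delta$. □

For $k=r$ we have $K=O(r^{13/2})$. More generally, $K$ is polynomial in $r$ whenever $k$ is a fixed positive fraction of $r$. For $k=0$ the rank does not increase, and $K=40r^{5/2}(10r^2)^r$.

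## 4 PROBABILISTIC INFERENCE

### 4.1 A NETWORK WITH LOW-RANK SENSITIVITIES

**Theorem 2** *Suppose every conditional probability matrix of a tree network $p$ is within $\delta$ of a normalized matrix of rank at most $r$. Let $k\ge0$ and assume $K\delta\le2/5$. There is a signed network $q$, with the same tree, states and priors, whose matrices have rank at most $r+k$. For every $N\ge1$ and every set $I$ of $N$ nodes,*

$$
\|p(X_I)-q(X_I)\|\le(1+K\delta)^{2N-2}-1.
$$

*In particular, the error is at most $4NK\delta$ when $NK\delta\le2/5$.*

**Proof:** Apply the construction of Theorem 1 with the $\ell_1$ norms. The columns of $T_v-L_v$ sum to zero, so the last statement of Lemma 1 shows that $\hat T_v$ is normalized.

Let $V^1$ at the root be spanned by its prior. A stochastic matrix preserves the norm of a distribution, so $g_0=1$ and $m\ge1$ on each outgoing edge. The prior is therefore transmitted exactly and spans $V^1$ at the child. By induction, all priors are preserved.

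Now compare (1) for $p$ and $q$. Each factor of $q$ is the corresponding stochastic factor of $p$ plus a matrix of norm at most $K\delta$. Expand the product. Summing from the leaves upward shows that a term with $j$ error factors has norm at most $(K\delta)^j$. Adding the terms with $j\ge1$ proves the bound. □

A single network thus serves all queries. In the QR-representation, a message between adjacent nodes $u$ and $v$ costs $O((|X_u|+|X_v|)(r+k))$ operations, where $|X|$ is the number of states. The negative entries of any column have total magnitude at most $K\delta$.

### 4.2 VOLUMES OF CONDITIONAL DISTRIBUTIONS

Avoiding negative entries requires a different construction. It rests on the fact that a slowly changing part of a chain behaves like a conserved discrete label.

Let $\operatorname{vol}(\nu_1,\dots,\nu_s)$ be the sum of the absolute values of the $s\times s$ minors of the matrix with these columns. Let $\tau_s(T)$ be the largest volume of $s$ columns of $T$, or zero if $T$ has fewer columns. For a binary edge, $\tau_2$ is the absolute value of the binary sensitivity of Kozlov and Singh.

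The Cauchy–Binet formula and Laplace expansion give

$$
\begin{aligned}
\operatorname{vol}(T\nu_1,\dots,T\nu_s)&\le\tau_s(T)\operatorname{vol}(\nu_1,\dots,\nu_s),\\
\operatorname{vol}(\nu_1,\dots,\nu_s,\nu)&\le\operatorname{vol}(\nu_1,\dots,\nu_s)\,\|\nu\|.
\end{aligned}\tag{7}
$$

Thus $\tau_s$ is submultiplicative. For stochastic matrices, $\tau_s\le1$ and $\tau_1=1$.

For a list $\mu=(\mu_1,\dots,\mu_s)$ we also have

$$
\operatorname{vol}(\mu)\operatorname{dist}(\nu,\operatorname{span}\mu)\le(s+1)\operatorname{vol}(\mu,\nu). \tag{8}
$$

This follows by the argument used in volume sampling [Deshpande et al., 2006]. For each row set $J$ with nonzero minor $D_J$, subtract from $\nu$ the combination of the $\mu_w$ that agrees with it on $J$. Entry $y\notin J$ of the remainder is $\pm D_{J\cup\{y\}}/D_J$, where the numerator is a minor of $(\mu,\nu)$. Multiply the norm of the remainder by $|D_J|$ and sum over $J$.

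Finally, for two distributions with entrywise minimum $\omega$,

$$
\operatorname{vol}(\nu,\nu')=\tfrac12\|\nu\otimes\nu'-\nu'\otimes\nu\|\le1-\|\omega\|^2, \tag{9}
$$

because both products dominate $\omega\otimes\omega$.

From now on, nodes on a downward path are named by their depths.

**Lemma 3** *Let $a\le b\le i\le c$ and $1\le s\le r$. Let $\eta>0$ satisfy $\beta:=r\sqrt\eta\le1/8$. If*

$$
\tau_s(T_{ca})\ge1-\eta,\qquad \tau_{s+1}(T_{ba})\le\eta,\qquad \tau_{s+1}(T_{ci})\le\eta,
$$

*then*

$$
\mathbb E\,\big\|T_{ci}(\cdot|X_i)-T_{cb}(\cdot|X_b)\big\|\le24\beta.
$$

**Proof:** Choose states $x_1,\dots,x_s$ of $X_a$ that attain $\tau_s(T_{ca})$. Let $\mu_w^t$ be the distribution at depth $t$ of the chain started from $x_w$. By (7), $\operatorname{vol}(\mu^t)\ge1-\eta$ for $a\le t\le c$.

By (7) and (9), the entrywise minimum of any two of the $\mu_w^c$ has norm at most $\sqrt\eta$. Label each state $y$ of $X_c$ by an index $w$ that maximizes $\mu_w^c(y)$. The chain started from $x_w$ then receives label $w$ with probability at least $1-\beta$.

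For a distribution $\nu$ at depth $t$, let $h(\nu)$ be the distribution of the eventual label. The map $h$ is stochastic, and $\|h(\mu_w^t)-e_w\|\le2\beta$, where $e_w$ is a unit coordinate vector. We claim that

$$
\operatorname{vol}(\mu^t,\nu)\le\eta\quad\Longrightarrow\quad
\Big\|\nu-\sum_wh_w(\nu)\mu_w^t\Big\|\le5\beta. \tag{10}
$$

By (8), $\nu$ is within $(r+1)\eta/(1-\eta)\le\beta$ of some $\sum_w\alpha_w\mu_w^t$. Applying $h$ gives $\|h(\nu)-\alpha\|\le2\beta\|\alpha\|+\beta$. Hence $\|\alpha\|\le3/2$ and $\|h(\nu)-\alpha\|\le4\beta$, which proves (10).

By (7), every column $\nu$ of $T_{ci}$ satisfies the hypothesis of (10) at depth $c$. Therefore

$$
\|\nu-\mu_w^c\|\le5\beta+2\big(1-h_w(\nu)\big).
$$

For the chain started from $x_w$, it follows that $T_{ci}(\cdot|X_i)$ is within $7\beta$ of $\mu_w^c$ on average. By Jensen's inequality the same holds for $T_{cb}(\cdot|X_b)$. Thus the function

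$$
G(x)=\mathbb E\big[\,\|T_{ci}(\cdot|X_i)-T_{cb}(\cdot|x)\|\ \big|\ X_b=x\big]
$$

has mean at most $14\beta$ under every $\mu_w^b$.

The prior $\pi_b=T_{ba}\pi_a$ satisfies the hypothesis of (10) at depth $b$. It is therefore within $5\beta$ of a mixture of the $\mu_w^b$. Since $0\le G\le2$, its mean under $\pi_b$ is at most $24\beta$. □

### 4.3 A NETWORK WITH NONNEGATIVE PROBABILITIES

Assume that every $T_v$ is within $\delta>0$ of a matrix that factors through $r$ states. Put

$$
\eta=\sqrt\delta,\qquad \beta=r\delta^{1/4},\qquad M=\lceil\eta^{-1}\ln\eta^{-1}\rceil,
$$

and suppose for now that $\beta\le1/8$. Add a one-state node above the root, at depth $0$.

**Edge variables.** On an edge from depth $t$ to depth $t+1$, let the given approximation be $BA$. Extend $p$ by an $r$-valued variable $Z_t$. Given all the node variables, the edge variables are drawn independently, with

$$
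p(Z_t=z\mid X_t=x,X_{t+1}=y)\propto B(y|z)A(z|x).
$$

The choice is arbitrary if all the weights vanish, and $Z_0$ is constant. Given $X_t=x$, the distribution of $(Z_t,X_{t+1})$ is within $\delta$ of $A(z|x)B(y|z)$. Hence, if $Y$ and $F$ denote the variables on a path before and after $Z_t$, there is a stochastic matrix $\kappa$ with

$$
\|p(Y,Z_t,F)-p(Y,Z_t)\kappa(F|Z_t)\|\le2\delta. \tag{11}
$$

**Checkpoints.** On each path from the root we define nested sets of depths

$$
S_1\subseteq C_2\subseteq S_2\subseteq\dots\subseteq S_r\subseteq C_{r+1}=S_{r+1}.
$$

The last set contains all depths. The hierarchy is an approximate analogue of factorization forests [Simon, 1990] and their version for trees [Colcombet, 2007].

Suppose $C_{s+1}$ is defined. For $b\in C_{s+1}$, let $b^-$ be its predecessor in that set, with $0^-=0$. The set $S_s$ starts at $0$. The successor of $b\in S_s$ is the first $c>b$ in $C_{s+1}$ such that

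$$
\tau_s(T_{c\,b^-})<1-\eta. \tag{12}
$$

The set $C_s$ consists of every $(2M)$-th element of $S_s$, starting at $0$. Since $\tau_1=1$, we have $S_1=\{0\}$. Membership depends only on the path up to the node in question, so the definitions agree on overlapping paths.

For $2\le s\le r+1$,

$$
\tau_s(T_{cb})\le\eta\qquad\text{for consecutive }b<c\text{ in }C_s. \tag{13}
$$

For $s=r+1$, replace $r+1$ columns, one at a time, by the corresponding columns of $BA$. By (7), their original volume is at most $(r+1)\delta\le\eta$. For smaller $s$, any three consecutive elements $b_0<b_1<b_2$ of $S_s$ satisfy $b_0\le b_1^-$. Thus $\tau_s(T_{b_2b_0})<1-\eta$ by (12), and (13) follows from $(1-\eta)^M\le\eta$.

**The network.** A node at depth $t\ge1$ receives a memory $H_t$. For each level $s=1,\dots,r+1$, it records $Z_b$, where $b$ is the last element of $S_s$ strictly before $t$. The entry at level $1$ is constant, so $H_t$ has at most $r^r$ values. Put $U_t=(X_t,H_t)$, and let $U_0$ be constant.

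The memory $H_t$ is a function of $H_{t-1}$ and $Z_{t-1}$. Hence the variables $U$ form a tree network under $p$. Define $q$ by the transitions

$$
U_{t-1}\longrightarrow H_t\longrightarrow U_t,
$$

using the conditional probabilities of $p$ for both arrows. By induction, the pair of variables joined by any arrow has the same distribution under $p$ and $q$.

Fix a node at depth $i\ge1$ and a path below it, and put

$$
\Delta_t=\|p(U_i,U_t)-q(U_i,U_t)\|,\qquad \Delta_i=0.
$$

We measure conditional dependence under $p$ by

$$
\operatorname{dep}(Y,F|D)=\|p(Y,D,F)-p(D)p(Y|D)p(F|D)\|.
$$

It does not increase when $Y$ is replaced by a function of $(Y,D)$, or $F$ by a function of $(F,D)$. By the triangle inequality, it is at most $2\gamma$ if $p(Y,D,F)$ is within $\gamma$ of $p(Y,D)\kappa(F|D)$ for some stochastic $\kappa$.

**Lemma 4** *Let $i<t_0\le t_1$. Suppose a fixed collection $D$ of edge variables is recorded in $H_t$, and $\operatorname{dep}(U_i,U_t|D)\le\gamma$, for all $t_0\le t\le t_1$. Then $\Delta_t\le\Delta_{t_0-1}+2\gamma$ for all these $t$.*

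**Proof:** Both networks generate $H_{t_0}$ from $U_{t_0-1}$ by the same matrix, independently of the earlier variables. Thus $q(U_i,H_{t_0})$ is within $\Delta_{t_0-1}+\gamma$ of $p(U_i|D)p(H_{t_0})$.

The subsequent transitions of $q$ leave $D$ unchanged and carry $p(H_{t_0})$ to $p(U_t)$. They do not increase distances. So $q(U_i,U_t)$ is within $\Delta_{t_0-1}+\gamma$ of $p(U_i|D)p(U_t)$, which is within $\gamma$ of $p(U_i,U_t)$. □

The cost in Lemma 4 does not depend on the length of the interval. It remains to cover the path by a few such intervals.

**Theorem 3** *Suppose every conditional probability matrix of a tree network $p$ is within $\delta$ of a matrix that factors through $r$ states. There is an ordinary belief network $q$ on the same tree, with nodes $(X_v,H_v)$, whose matrices all factor through at most $r^r$ states. It preserves the prior of every $X_v$. For every $N$ and every set $I$ of $N$ nodes,*

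$$
\|p(X_I)-q(X_I)\|\le528\,Nr^2\delta^{1/4}.
$$

**Proof:** If $\delta=0$, use $p$ itself. If $\beta>1/8$, the bound exceeds two, and independent nodes suffice. Otherwise use the construction above.

Let $n_s$ be the first element of $S_s$ that is at least $i$, or $\infty$ if the path has none. Then

$$
i=n_{r+1}\le n_r\le\dots\le n_1=\infty.
$$

For $1\le s\le r$, call the depths $n_{s+1}<t\le n_s$ *phase $s$*. Throughout this phase, the entries of $H_t$ at levels up to $s$ are those of $H_i$. Call this collection $D$. Every other entry is some $Z_a$ with $a\ge f(t)\ge i$, where $f(t)$ is the last element of $S_{s+1}$ before $t$.

Let $c$ be the second element of $C_{s+1}$ that is at least $i$, or $\infty$ if there is none. We split the phase at $c$.

*Depths $t\le c$.* Here $f(t)$ takes at most $4M$ values. On an interval where it is constant, (11) gives

$$
\operatorname{dep}(U_i,U_t\mid D,Z_{f(t)})\le4\delta.
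$$

By Lemma 4, this part of the phase adds at most $32M\delta$ to the error.

*Depths $t>c$.* This part is nonempty only if $c<n_s$. Let $b$ be the last element of $S_s$ before $i$, so that $Z_b$ belongs to $D$. Since $c$ precedes the successor of $b$, (12) gives $\tau_s(T_{c\,b^-})\ge1-\eta$.

By (13), both $\tau_{s+1}(T_{b\,b^-})$ and $\tau_{s+1}(T_{ci})$ are at most $\eta$. When $b=0$, the first of them is zero because $X_0$ has one state. Lemma 3 therefore applies with $a=b^-$.

Let $Y$ consist of the path variables up to and including $X_i$, and let $F$ consist of those from $X_c$ onward. On average, $p(F|Y)$ is within $24\beta$ of $p(F|X_b)$. Since $Y$ contains $X_b$ and $Z_b$, averaging shows that $p(F|X_b,Z_b)$ is also within $24\beta$ of $p(F|X_b)$. By (11), $p(F|X_b,Z_b)$ is on average within $2\delta$ of some $\kappa(F|Z_b)$. Thus $p(F|Y)$ is on average within $48\beta+2\delta$ of $\kappa(F|Z_b)$.

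For $t>c$ we have $f(t)\ge c$, so $U_t$ is a function of $(D,F)$. Consequently,

$$
\operatorname{dep}(U_i,U_t|D)\le96\beta+4\delta.
$$

By Lemma 4, this entire part adds at most $192\beta+8\delta$.

There are $r$ phases, and $M\delta\le2\delta^{1/4}$. Hence

$$
\Delta_t\le r(32M\delta+192\beta+8\delta)\le264\,r^2\delta^{1/4}
$$

for all $t$. Finally, apply (1) to the variables $U$. Their one-node marginals agree under $p$ and $q$, so replacing the matrix on one link changes the joint distribution by at most $264r^2\delta^{1/4}$. There are at most $2N-2$ links. □

## 5 EXAMPLES

In both examples $0<\delta<1$, $\gamma=\delta/2$, and the permitted rank $R$ is arbitrary but fixed.

**Example 1** *A rule replaces each stochastic matrix by a normalized matrix of rank at most $R$, looking only at that matrix. Can it be accurate on all chains whose matrices are within $\delta$ of factoring through two states?*

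We use three kinds of edges, with indices $i,j\in\{1,\dots,m\}$.

- The encoder $A_i$ maps a sign $\sigma=\pm1$ to $(i,\sigma)$.
- The channel $T$ maps $(i,\sigma)$ to the sign $\sigma$ with probability $1-\gamma$. Otherwise it outputs a uniform vector $y\in\{\pm1\}^m$ subject to $y_i=\sigma$.
- The decoder $B_j$ leaves a sign unchanged and maps a vector $y$ to $y_j$.

Encoders and decoders factor through two states, and $T$ is within $\delta$ of doing so. The binary sensitivity of $B_jTA_i$ is $1$ if $i=j$, and $1-\gamma$ otherwise.

After the rule is applied, this sensitivity becomes

$$
g_{ji}=\tfrac12e^{\mathsf T}\hat B_j\hat T\hat A_ie,\qquad e=(1,-1)^{\mathsf T}.
$$

The matrix $(g_{ji})$ has rank at most $R$. Start from a uniform sign and repeat the three edges $n$ times. The expected product of the first and last signs in the new network is $g_{ji}^n$.

Suppose all these two-node marginals have error at most $1/2$. Then $g_{ii}=1$. Choosing $n$ with $(1-\gamma)^n\le1/4$ shows that $|g_{ji}|\le1-\zeta$ for $i\ne j$, where $\zeta>0$ depends only on $\delta$.

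The $m$ rows of $(g_{ji})$ are thus $\zeta$-separated in the maximum norm. They lie in the unit ball of a space of dimension at most $R$. Comparing volumes gives $m\le(1+2/\zeta)^R$, which fails for large $m$.

**Answer:** No. Every such rule has error greater than $1/2$ on two nodes of some chain, however small $\delta$ is.

**Example 2** *Can the dependence on the number of nodes in the query be removed?*

Let $N$ be even and $m$ a square. Take a chain of $N$ uniform $m$-valued nodes, divided into independent adjacent pairs. In each pair the second node copies the first with probability $\gamma$, and is drawn afresh otherwise. Every matrix is within $\delta$ of a stochastic matrix of rank one.

Let $q$ have rank at most $R$ across every edge. We may assume $\|q\|\le2$, since otherwise the error exceeds one. Fix all nodes except one pair. The resulting slice $Q$ of $q$ has rank at most $R$. The diagonal entries of the corresponding slice of $p$ have a common value $a/m$.

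For any index set $J$, at most $R$ rows of $Q[J,J]$ are strictly diagonally dominant, because those rows index a nonsingular principal submatrix. Therefore

$$
\sum_{x\in J}\min(|Q_{xx}|,a/m)\le Ra/m+\sum_{x\ne y\in J}|Q_{xy}|.
$$

Averaging over sets of size $\sqrt m$ gives

$$
\sum_x\min(|Q_{xx}|,a/m)\le\frac1{\sqrt m}\Big(Ra+\sum_{x,y}|Q_{xy}|\Big).
$$

Sum over slices and pairs. On the event that some pair has equal values, the total of $\min(p,|q|)$ is at most $N(R+2)/(2\sqrt m)$. Hence

$$
\|p-q\|\ge1-(1-\delta/2)^{N/2}-\frac{N(R+2)}{2\sqrt m}.
$$

**Answer:** No. For large $m$ the error is $\Omega(\min(1,N\delta))$, so Theorem 2 has the optimal dependence on $N$ and $\delta$.

## DISCUSSION

The network $\mathbf{BN}(r)$ proposed by Kozlov and Singh exists, as a signed network, whenever its individual edges are sufficiently close to low rank. Its accuracy depends on the size of the query and not on the size of the tree. Example 1 shows that it cannot in general be obtained by truncating each matrix without regard to its context. A flag of subspaces passed down from the root supplies enough context.

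The hypothesis of Theorem 1 is also necessary, since an edge is itself a path. Let $\delta_*$ be the largest distance of an edge matrix from the matrices of rank $r$. When $\delta_*$ is small, the best simultaneous error over all paths at rank $r$ lies between $\delta_*$ and $40r^{5/2}(10r^2)^r\delta_*$.

The results have several limits. Closeness is required for every parent state, including unlikely ones. The errors are additive, so posteriors are controlled for typical evidence but not for arbitrarily improbable evidence. We have not addressed how to find the individual approximations, nor the bit complexity of the constructions.

Two questions remain open. We do not know whether the constant in Theorem 1 can be polynomial in $r$ with no increase in rank. We also do not know whether the $r^r$ states of Theorem 3 can be reduced to polynomially many.
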